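\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\begin{center}
\large\bf A short proof of the optimal local rate of Nesterov's method for $C^2$ functions\\ under the Polyak--\L{}ojasiewicz inequality
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\textbf{Abstract.} Feng and Yuan showed that Nesterov's accelerated gradient method converges at the rate $1-2\sqrt{\mu/(3L+\mu)}+\varepsilon$ near a local minimizer of a $C^2$ function satisfying the Polyak--\L{}ojasiewicz inequality. Their proof combines the Morse--Bott structure of the set of minimizers, a Lyapunov estimate that gives a coarse rate, and a second stage that sharpens it. We prove the same theorem, for the whole range of parameters, with none of these ingredients. One Taylor estimate shows that the gradient is almost orthogonal to the kernel of the Hessian. The pair (velocity, gradient) therefore follows a fixed stable linear recursion up to a small relative error, which gives convergence and the sharp rate at once. The argument also covers the Heavy Ball flow and the discrete Heavy Ball method.

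\vspace{6pt}
{\bf Keywords:} accelerated gradient method, Polyak--\L{}ojasiewicz inequality, non-isolated minimizers, local convergence rate

\vspace{6pt}
{\bf MSC codes.} 65K05, 90C26, 90C30\par}

\section{Introduction}
Let $f:\R^d\to\R$ be of class $C^2$, and consider the problem
\[
\min_{x\in\R^d}f(x).
\]
Nesterov's accelerated gradient method (NAG) \cite{Nesterov}, with step size $\alpha>0$ and momentum $\beta\in[0,1)$, starts from $x^0,x^1\in\R^d$ and computes
\begin{equation}\label{NAG}
v_n=x^n-x^{n-1},\qquad y^n=x^n+\beta v_n,\qquad x^{n+1}=y^n-\alpha\nabla f(y^n),\qquad n\ge1.
\end{equation}

Near a minimizer with positive definite Hessian, the local rate of such a method is given by the spectral radius of the linearized iteration \cite{OR,Polyak64}. For quadratics whose Hessian has spectrum in $[\mu,L]$, the tuning of NAG with the best worst-case rate, and that rate, are \cite[Proposition~1]{LRP}
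\begin{equation}\label{opt}
\alpha_{\opt}=\frac{4}{3L+\mu},\qquad
\beta_{\opt}=\frac{\sqrt{3L+\mu}-2\sqrt\mu}{\sqrt{3L+\mu}+2\sqrt\mu},\qquad
\rho_{\opt}=\frac{\sqrt{3L+\mu}-2\sqrt\mu}{\sqrt{3L+\mu}}.
\end{equation}
The word ``optimal'' below refers to this fact.

The Polyak--\L{}ojasiewicz (PL) inequality \cite{Loj,Polyak63} allows non-isolated minimizers. At such a point the Hessian is singular, the linearized iteration has the eigenvalue $1$, and the classical argument fails. The usual remedy is geometric. Rebjock and Boumal \cite{RB} proved that a $C^2$ function satisfying the local PL inequality is Morse--Bott: its minimizers form a $C^1$ manifold, tangent to the kernel of the Hessian. Tangential and normal motion can then be separated, as in the stability theory of manifolds of equilibria \cite{PSZ}. Gupta and Wojtowytsch \cite{GW} obtained acceleration of NAG under assumptions on the projection onto such a manifold. Using charts that flatten it, Kassing and Weissmann \cite{KW} obtained the sharp local rate of the Heavy Ball method for $f\in C^4$, and Kassing and Kruse \cite{KK} that of (stochastic) gradient descent for $f\in C^2$.

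Feng and Yuan \cite[Theorem~2.2]{FY} proved that NAG has the local rate $\rho_{\opt}+\varepsilon$ for $f\in C^2$. They first use a Lyapunov function and quadratic growth to get convergence at an unspecified linear rate. They then linearize at the limit point, split the error by means of the Morse--Bott property, and control its tangential part by summing over the future of the trajectory.

\vspace{0.3cm}
\textbf{Our contribution.} We give a short, self-contained proof of the theorem of Feng and Yuan. The idea is to follow the pair $(v_n,\nabla f(y^n))$ in place of the error. In these variables the eigenvalue $1$ comes only from the component of the gradient in $\ker\nabla^2f(x_*)$, where $x_*$ is the reference minimizer. The PL inequality makes this component negligible, so we move it into the remainder. This turns the eigenvalue $1$ into $0$ and leaves the others unchanged, and the classical argument applies again. The variables do not involve the limit point, so no preliminary convergence result is needed. Nor do we need quadratic growth, an error bound, or any structure on the set of minimizers.

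The alignment of the gradient with the dominant eigenvectors of the Hessian under PL was found by Rebjock and Boumal \cite[Lemma~2.14]{RB}. We prove the form we need directly, by applying the textbook descent estimate along the kernel. The adapted norm that we use is the standard one from the proof of Ostrowski's theorem \cite{OR}. Confining the iterates by bounding their path length is also standard \cite{AMA,FY}.

\vspace{0.3cm}
Section~\ref{Sec2} fixes the setting and states the results, and Section~\ref{Sec3} proves them. Section~\ref{Sec4} checks the form of the statement on two test functions, and Section~\ref{Sec5} concludes.

\section{Preliminaries and main results}\label{Sec2}

\subsection{Problem settings, notations, and properties}
Throughout, $f\in C^2(\R^d)$ and $x_*$ is a local minimizer of $f$. We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, and $\mathcal S$ for the set of local minimizers with value $f(x_*)$. All balls are centered at $x_*$.

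\begin{definition}
The function $f$ satisfies the local PL condition at $x_*$ if there are $\nu>0$ and an open ball $B_0$ such that
\begin{equation}\label{PL}
0\le 2\nu\bigl(f(x)-f(x_*)\bigr)\le\|\nabla f(x)\|^2\qquad\text{for all }x\in B_0.
\end{equation}
\end{definition}

The first inequality only records that $x_*$ is a local minimizer. By \eqref{PL}, every critical point of $f$ in $B_0$ belongs to $\mathcal S$.

Put $H=\nabla^2f(x_*)\succeq0$. Let $Q$ be the orthogonal projection onto $\ker H$, and let $P=I-Q$. As in \cite{FY}, we exclude the case where $f$ is constant near $x_*$; by Lemma~\ref{align} below, this is the case $H=0$. We denote by $\mu$ and $L$ the smallest and the largest positive eigenvalue of $H$. For each positive eigenvalue $\lambda$ of $H$, let
\begin{equation}\label{poly}
p_\lambda(t)=t^2-(1+\beta)(1-\alpha\lambda)\,t+\beta(1-\alpha\lambda).
\end{equation}
Define $\rho_{\alpha,\beta}$ as the largest among the moduli of the roots of these polynomials and, if $H$ is singular, the number $\beta$. This is the contraction factor of \cite{FY} at the base point $x_*$; that paper absorbs the choice of base point into $\varepsilon$.

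\subsection{Main results}
The following is \cite[Theorem~2.2]{FY}, where the step size is restricted slightly more, with $L+\varepsilon$ in place of $L$.

\begin{thm}\label{main}
Let $f$ satisfy the local PL condition at $x_*$, and fix
\begin{equation}\label{range}
\beta\in[0,1),\qquad 0<\alpha<\frac{2(1+\beta)}{(1+2\beta)L}.
\end{equation}
Then $\rho_{\alpha,\beta}<1$. For every $\varepsilon>0$ there are an open neighborhood $U$ of $x_*$ and a constant $C_\varepsilon$ such that, for all $x^0,x^1\in U$, the iterates \eqref{NAG} converge to a point $x_*'\in\mathcal S$ and
\[
\|x^n-x_*'\|\le C_\varepsilon\bigl(\|x^1-x_*'\|+\|x^0-x_*'\|\bigr)(\rho_{\alpha,\beta}+\varepsilon)^n\qquad\text{for all }n\ge1.
\]
The parameters $\alpha_{\opt},\beta_{\opt}$ in \eqref{opt} satisfy \eqref{range} and give $\rho_{\alpha,\beta}=\rho_{\opt}$.
\end{thm}

As in the proof in \cite{FY}, both $U$ and $C_\varepsilon$ may depend on the parameters; see Section~\ref{Sec4}. The Lyapunov inequality \cite[Theorem~2.1]{FY}, which is the first stage of that proof, is neither used nor reproved here.

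Our argument also yields the companion result \cite[Theorem~2.3]{FY} for the Heavy Ball flow
\begin{equation}\label{flow}
\ddot x+\gamma\dot x+\nabla f(x)=0.
\end{equation}

\begin{thm}\label{mainflow}
Let $f$ satisfy the local PL condition at $x_*$. Fix $\gamma>0$ and put $\rho_\gamma=\frac12\bigl(\gamma-\sqrt{\max\{0,\gamma^2-4\mu\}}\bigr)$. For every $\varepsilon>0$ there are an open neighborhood $\mathcal U$ of $(x_*,0)$ and a constant $C_\varepsilon$ such that each solution of \eqref{flow} with $(x(0),\dot x(0))\in\mathcal U$ converges to a point $x_*'\in\mathcal S$ and
\[
\|x(t)-x_*'\|\le C_\varepsilon\bigl(\|x(0)-x_*'\|+\|\dot x(0)\|\bigr)e^{-(\rho_\gamma-\varepsilon)t}\qquad\text{for all }t\ge0.
\]
In particular, $\gamma=2\sqrt\mu$ gives $\rho_\gamma=\sqrt\mu$.
\end{thm}

\section{Proof of main results}\label{Sec3}

\subsection{Technical lemmas}
Along $\ker H$ the function is almost affine. If the gradient had a sizeable component in this direction, a long step along it would take $f$ below its minimum value. This is the content of the first lemma.

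\begin{lemma}\label{align}
Under \eqref{PL}, we have $\|Q\nabla f(x)\|=o(\|\nabla f(x)\|)$ as $x\to x_*$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and a ball in $B_0$ on which $\|\nabla^2f-H\|\le\eta$. Put $w=Q\nabla f(x)$. Since $w\to0$ as $x\to x_*$, both $x$ and $x-w/\eta$ lie in this ball when $x$ is close enough to $x_*$. As $Hw=0$ and $\langle\nabla f(x),w\rangle=\|w\|^2$, Taylor's formula gives
\[
f(x_*)\le f(x-w/\eta)\le f(x)-\frac{\|w\|^2}{\eta}+\frac\eta2\,\frac{\|w\|^2}{\eta^2}=f(x)-\frac{\|w\|^2}{2\eta}.
\]
Hence $\|w\|^2\le2\eta\,(f(x)-f(x_*))\le(\eta/\nu)\|\nabla f(x)\|^2$, and $\eta$ was arbitrary.
\end{proof}

The second lemma is the familiar eigenvalue computation for quadratics (cf.\ \cite{LRP}), carried out for the matrix
\begin{equation}\label{A}
A=\begin{pmatrix}\beta I&-\alpha I\\ \beta^2H&P-\alpha(1+\beta)H\end{pmatrix}.
\end{equation}

\begin{lemma}\label{spec}
The spectral radius of $A$ is $\rho_{\alpha,\beta}$, and it is less than $1$ under \eqref{range}. The parameters \eqref{opt} satisfy \eqref{range} and give $\rho_{\alpha,\beta}=\rho_{\opt}$.
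\end{lemma}
\begin{proof}
In an eigenbasis of $H$, the matrix $A$ splits into $2\times2$ blocks. A zero eigenvalue of $H$ gives a triangular block with eigenvalues $\beta$ and $0$. An eigenvalue $\lambda>0$ gives a block with trace $(1+\beta)m$ and determinant $\beta m$, where $m=1-\alpha\lambda$. Its characteristic polynomial is $p_\lambda$, which proves the first claim.

Under \eqref{range}, we have $p_\lambda(1)=\alpha\lambda>0$ and $p_\lambda(-1)=2(1+\beta)-(1+2\beta)\alpha\lambda>0$, and the product of the roots is $\beta m<1$. Nonreal roots thus have modulus $\sqrt{\beta m}<1$. Real roots lie in the same component of $\R\setminus\{-1,1\}$, and their product forces it to be $(-1,1)$.

The parameters \eqref{opt} satisfy \eqref{range} because $\alpha L<\frac43<\frac{2(1+\beta)}{1+2\beta}$. Put $s=2\sqrt{\mu/(3L+\mu)}\in(0,1]$. Then
\[
\rho_{\opt}=1-s,\qquad \beta=\frac{1-s}{1+s}\le\rho_{\opt},\qquad 1-\alpha\mu=1-s^2,\qquad 1-\alpha L=-\frac{1-s^2}{3}.
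\]
So $m=\theta(1-s^2)$ with $\theta\in[-\frac13,1]$, and $p_\lambda(t)=t^2-2\theta\rho_{\opt}t+\theta\rho_{\opt}^2$ has the roots $\rho_{\opt}\bigl(\theta\pm\sqrt{\theta^2-\theta}\bigr)$. The factor in parentheses has modulus $\sqrt\theta\le1$ if $\theta\ge0$, and at most $\frac13+\frac23=1$ if $\theta<0$. It equals $1$ for $\lambda=\mu$, where $\theta=1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Lemma~\ref{spec} gives the claims about $\rho_{\alpha,\beta}$. Decreasing $\varepsilon$ only strengthens the estimate, so we assume $r:=\rho_{\alpha,\beta}+\varepsilon<1$.

\smallskip
\emph{Step 1: velocity and gradient contract near $x_*$.} Put $g_n=\nabla f(y^n)$ and $z_n=(v_n,g_n)$. By \eqref{NAG},
\begin{equation}\label{steps}
v_{n+1}=\beta v_n-\alpha g_n,\qquad y^{n+1}-y^n=(1+\beta)v_{n+1}-\beta v_n=\beta^2v_n-\alpha(1+\beta)g_n.
\end{equation}
Thus $Az_n=\bigl(v_{n+1},\,Pg_n+H(y^{n+1}-y^n)\bigr)$, and we have the exact identity
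\begin{equation}\label{rec}
z_{n+1}=Az_n+(0,e_n),\qquad e_n=Qg_n+\bigl[g_{n+1}-g_n-H(y^{n+1}-y^n)\bigr].
\end{equation}
Let $q=\rho_{\alpha,\beta}+\varepsilon/2$. Since $(A/q)^k\to0$, the formula $|z|=\sup_{k\ge0}q^{-k}\|A^kz\|$ defines a norm on $\R^{2d}$ with $|Az|\le q|z|$. By \eqref{steps}, there is a constant $K$, independent of the iterates, such that
\[
\|z\|\le|z|\le K\|z\|\quad\text{for all }z,\qquad \|g_n\|+\|y^{n+1}-y^n\|\le K|z_n|.
\]
Put $\delta=\varepsilon/(2K^2)$. By Lemma~\ref{align} and the continuity of $\nabla^2f$, there is a closed ball $B\subset B_0$, of radius $\sigma>0$, on which $\|Q\nabla f\|\le\delta\|\nabla f\|$ and $\|\nabla^2f-H\|\le\delta$. If $y^n,y^{n+1}\in B$, the mean value inequality gives $\|e_n\|\le\delta\|g_n\|+\delta\|y^{n+1}-y^n\|\le\delta K|z_n|$. Therefore
\begin{equation}\label{contract}
|z_{n+1}|\le(q+\delta K^2)|z_n|=r|z_n|\qquad\text{whenever }y^n,y^{n+1}\in B.
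\end{equation}

\smallskip
\emph{Step 2: the points $y^n$ stay in $B$.} As $x^0,x^1\to x_*$, we have $y^1\to x_*$ and $z_1\to0$. Choose $U$ so that
\[
\|y^1-x_*\|+\frac{K|z_1|}{1-r}<\sigma\qquad\text{for all }x^0,x^1\in U.
\]
Then $y^1\in B$. If $y^1,\dots,y^n\in B$, then \eqref{contract} gives $|z_k|\le r^{k-1}|z_1|$ for $k\le n$, so
\[
\|y^{n+1}-x_*\|\le\|y^1-x_*\|+K\sum_{k=1}^n|z_k|<\sigma.
\]
By induction, $y^n\in B$ and $|z_n|\le r^{n-1}|z_1|$ for all $n\ge1$.

\smallskip
\emph{Step 3: summation.} Since $\|v_k\|\le r^{k-1}|z_1|$, the sequence $x^n$ has a limit $x_*'$, and
\[
\|x^n-x_*'\|\le\sum_{k>n}\|v_k\|\le\frac{|z_1|}{1-r}\,r^n.
\]
Also $y^n\to x_*'$ and $g_n\to0$. So $x_*'$ is a critical point in $B$, and hence $x_*'\in\mathcal S$. Finally, let $D=\|x^1-x_*'\|+\|x^0-x_*'\|$. Then $\|v_1\|\le D$ and
\[
\|g_1\|=\|\nabla f(y^1)-\nabla f(x_*')\|\le(L+\delta)\|y^1-x_*'\|\le2(L+\delta)D.
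\]
The estimate follows with $C_\varepsilon=K(1+2L+2\delta)/(1-r)$.
\end{proof}

\begin{remark}[Discrete Heavy Ball method]
The same three steps apply to $x^{n+1}=x^n+\beta v_n-\alpha\nabla f(x^n)$, with $y^n=x^n$. Now $y^{n+1}-y^n=\beta v_n-\alpha g_n$, so the second row of $A$ becomes $(\beta H,\ P-\alpha H)$ and $p_\lambda(t)$ becomes $t^2-(1+\beta-\alpha\lambda)t+\beta$. The test at $t=\pm1$ shows that the spectral radius is less than $1$ for $\beta\in[0,1)$ and $0<\alpha<2(1+\beta)/L$. For Polyak's tuning $\alpha=4/(\sqrt L+\sqrt\mu)^2$, $\sqrt\beta=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$, we have $|1+\beta-\alpha\lambda|\le2\sqrt\beta$, so the spectral radius is $\sqrt\beta$. The accelerated rate proved in \cite[Theorem~1.3]{KW} for $f\in C^4$ therefore holds for $f\in C^2$.
\end{remark}

\subsection{Proof of Theorem \ref{mainflow}}
\begin{proof}
We may assume $r:=\rho_\gamma-\varepsilon>0$. The pair $z=(\dot x,\nabla f(x))$ satisfies
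\[
\dot z=Mz+(0,E),\qquad M=\begin{pmatrix}-\gamma I&-I\\ H&-\gamma Q\end{pmatrix},\qquad E=\gamma Q\nabla f(x)+(\nabla^2f(x)-H)\dot x.
\]
Each eigenvalue of $M$ is either $-\gamma$ or a root of $t^2+\gamma t+\lambda$ with $\lambda\ge\mu$, so its real part is at most $-\rho_\gamma$. With $q=\rho_\gamma-\varepsilon/2$, the formula $|z|^2=\int_0^\infty e^{2qs}\|e^{sM}z\|^2\,ds$ defines the norm of an inner product $\langle\cdot,\cdot\rangle_M$. It satisfies $|e^{tM}z|\le e^{-qt}|z|$ for $t\ge0$, and hence $\langle Mz,z\rangle_M\le-q|z|^2$. Fix $K$ with $\|z\|\le K|z|$ for all $z$.

By Lemma~\ref{align} and the continuity of $\nabla^2f$, there is a closed ball $B\subset B_0$, of radius $\sigma>0$, such that $|(0,E)|\le\frac\varepsilon2|z|$ whenever $x\in B$. Define $\mathcal U$ by the condition $\|x(0)-x_*\|+K|z(0)|/r<\sigma$. As long as the solution stays in $B$, we have $\frac{d}{dt}|z|^2\le-2r|z|^2$, so
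\[
|z(t)|\le e^{-rt}|z(0)|,\qquad\|x(t)-x_*\|\le\|x(0)-x_*\|+K|z(0)|/r<\sigma.
\]
Thus $x(t)$ never reaches $\partial B$ and $\dot x(t)$ stays bounded, so the solution exists and obeys these bounds for all $t\ge0$. Integrating $\dot x$, we find that $x(t)$ converges to a point $x_*'\in B$, with $\|x(t)-x_*'\|\le Kr^{-1}e^{-rt}|z(0)|$. Since $z(t)\to0$, this point is critical and lies in $\mathcal S$. It remains to note that $\|\nabla f(x(0))\|\le\max_B\|\nabla^2f\|\cdot\|x(0)-x_*'\|$.
\end{proof}

\section{Test functions}\label{Sec4}
Numerical experiments can be found in \cite[Section~4]{FY}. The two examples below, which play no part in the proofs, explain the form of Theorem~\ref{main}.

\medskip
\noindent\textbf{(i) The rate is attained.} Let $f(x)=\frac12\langle Hx,x\rangle$. The coordinate of $x^n$ along an eigenvector with eigenvalue $\lambda>0$ obeys the linear recurrence with characteristic polynomial $p_\lambda$, and $Qv_n=\beta^{n-1}Qv_1$. So $\rho_{\alpha,\beta}$ cannot be lowered. For the tuning \eqref{opt} with $L>\mu$, the polynomial $p_\mu$ has the double root $\rho_{\opt}>0$. This produces solutions proportional to $n\rho_{\opt}^n$, so $\varepsilon$ cannot be dropped.

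\medskip
\noindent\textbf{(ii) The neighborhood must depend on the parameters.} Let $f(u,w)=u^2/2+h(w)$, where $h(w)=0$ for $w\le1$ and $h(w)=-e^{-1/(w-1)}$ for $w>1$. This function is smooth and bounded below, and it satisfies the local PL condition at the origin. Start from $x^0=(0,0)$ and $x^1=(0,\eta)$ with $0<\eta<1$. Since $h'\le0$, the second coordinate of $x^n$ is at least $\eta(1-\beta^n)/(1-\beta)$. If $\beta>1-\eta$, any limit of the iterates has $w>1$, where $f$ has no critical point. Hence no single neighborhood works for all $\beta\in[0,1)$.

\section{Conclusion}\label{Sec5}
Written in terms of velocity and gradient, the local analysis of NAG under the PL inequality differs from the strongly convex one by the single term $Qg_n$ in \eqref{rec}. Lemma~\ref{align} shows that this term is negligible. The theorem of Feng and Yuan then follows from Taylor's formula, the eigenvalues of $2\times2$ matrices and a geometric series, and the same reasoning handles the Heavy Ball method in discrete and continuous time.

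\end{document}
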